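# The Exponent 1/3 for the Onset of Backflow in Stationary Navier-Stokes Flow through Periodic Plane Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, how far the walls of a plane periodic channel can be deformed before the state constraint $y_1\ge 0$ requires a control. The flux is one, the viscosity $\nu$ is small, and the walls are smooth graphs of bounded slope which deviate from their mean heights by at most a quarter of the mean width. We prove that a stationary Navier-Stokes flow without backflow can exist only if both walls are within $C\nu^{1/3}\log(1/\nu)$ of straight lines in $L^1$. No bound on the flow, no symmetry and no boundary layer expansion is assumed. Conversely, for walls of fixed shape and amplitude at most $c\nu^{1/3}$ such a flow is constructed. This establishes the exponent predicted by Smith's asymptotic theory.

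*Mathematics Subject Classifications:* 35Q30, 49J20, 76D05, 76D10.

*Keywords:* Navier-Stokes equations, state constraints, backflow, high Reynolds number.

## 1. Introduction

The subject of this article is the state constraint in the minimum norm problem

$$
\begin{cases}
\min\ \frac12\int_\Omega |u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=Pe_1+u,\quad \operatorname{div}y=0 &\text{in }\Omega\\
y=0 &\text{on }\Gamma\\
\int y_1\,dx_2=1 &\text{on each cross section}\\
y_1\ge0 &\text{in }\Omega ,
\end{cases}\tag{$\mathcal P$}
$$

where $\Omega$ is a plane periodic channel with walls $\Gamma$, the pressure $p$ is periodic, and the constant $P$ is an unknown. We ask for which channels and viscosities a nonzero control is needed.

In [7], de los Reyes and Kunisch use a lower bound on $y_1$ to remove recirculation from a channel with a step at Reynolds number 1000, and they compute the smallest control which enforces it. That the uncontrolled flow violates the bound is taken from the computation.

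A prediction of when this happens goes back to Smith [18]. By matched asymptotic expansions he found that, for a wall deformation whose length is comparable to the width of the channel, reversed flow appears when the height is of order $Re^{-1/3}$. Computations for periodic channels can be found in [19].

On the rigorous side, separation has been proved for the Prandtl equations with a prescribed adverse pressure gradient [5], [17]. For the Navier-Stokes equations in a straight channel, the linearization at Poiseuille flow and its structural stability at large flux are studied in [9], [14], [16]. The absence of stagnation points or of closed streamlines is known to restrict stationary Euler flows severely [8], [11], [12]. We are not aware of a proof of Smith's scaling for the Navier-Stokes equations. One difficulty is that the stationary solution is not known to be unique at large Reynolds number, so that backflow must be established for all solutions, whatever their size.

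In this paper, we prove the scaling up to one logarithm. For walls of fixed smooth shape, not both straight, and for small $\nu$, some uncontrolled flow satisfies the constraint if the amplitude is below $c\nu^{1/3}$. None does if the amplitude lies between $C\nu^{1/3}\log(1/\nu)$ and a quarter of the width. The second statement rests on the fact that the constraint itself supplies a priori estimates. It forces the vorticity to be nearly constant on streamlines, it excludes zones of stagnant fluid, and it leads to a bound for the Dirichlet integral which is independent of $\nu$.

Several of our tools come from other problems. Averaging over streamlines is the idea behind the Prandtl-Batchelor theory [2], and the integration by parts in Lemma 3.1 is modeled on entropy estimates for thin films [6]. Arguments with level curves and maximum principles follow the tradition of [1], [13]. Lemma 3.3 combines the nondegeneracy argument for the obstacle problem [3] with the divergence form of a solenoidal drift (cf. [15]). Lemma 4.1 expresses the convexity of the kinetic energy in the heights of the streamlines, which are the classical variables of water wave theory. The passage from a slip condition to the no-slip condition by Airy correctors is as in [4], [16].

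The paper is organized as follows. In Sect. 2, the results are stated. In Sect. 3, we derive estimates for flows without backflow, and in Sect. 4 we deduce that the walls are almost straight. In Sect. 5, flows without backflow are constructed below the threshold.

## 2. Problem Statement and Main Results

Let $L,M>0$ and $\mathbb T=\mathbb R/L\mathbb Z$.

**Assumption 2.1:** The functions $h_0,h_1\in C^\infty(\mathbb T)$ have mean zero and satisfy $|h_i|\le 1/4$ and $|h_i'|\le M$.

We consider the channel
$$\Omega=\{x\in\mathbb T\times\mathbb R:\ h_0(x_1)<x_2<1+h_1(x_1)\},$$
with lower wall $\Gamma_0$, upper wall $\Gamma_1$ and area $|\Omega|=L$. The Reynolds number is $1/\nu$. An *uncontrolled flow* is a weak solution $y\in \mathbf H^1_0(\Omega)$ of the state equations in $(\mathcal P)$ with unit flux and $u=0$. By classical regularity theory it is smooth in $\bar\Omega$ and real analytic in $\Omega$. We set
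$$D:=\int_\Omega|\nabla y|^2\,dx,\qquad \ell:=\log(1/\nu),$$
and denote $L^2$ norms by $\|\cdot\|$.

**Theorem 2.2:** *There exist $\nu_0,C>0$, depending only on $L$ and $M$, with the following property. If Assumption 2.1 holds, $\nu\le\nu_0$ and some uncontrolled flow satisfies $y_1\ge0$ in $\Omega$, then*
$$\|h_0\|_{L^1(\mathbb T)}+\|h_1\|_{L^1(\mathbb T)}\le C\nu^{1/3}\log(1/\nu).\tag{1}$$

**Theorem 2.3:** *Let $H_0,H_1$ satisfy Assumption 2.1 and let $h_i=\varepsilon H_i$. There exist $\nu_0,c>0$, depending only on $L,H_0,H_1$, such that for $\nu\le\nu_0$ and $0\le\varepsilon\le c\nu^{1/3}$ there is an uncontrolled flow with $y_1>0$ in $\Omega$.*

The theorems are proved in Sects. 3–5. For the control problem they have the following consequence.

**Corollary 2.4:** *Let $h_i=\varepsilon H_i$ as in Theorem 2.3, with $(H_0,H_1)\ne(0,0)$ and $0\le\varepsilon\le1$. Then $(\mathcal P)$ has a solution. There exist $\nu_0,c,C>0$, depending only on $L,H_0,H_1$, such that for $\nu\le\nu_0$ the optimal value is zero if $\varepsilon\le c\nu^{1/3}$ and positive if $\varepsilon\ge C\nu^{1/3}\log(1/\nu)$.*

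*Proof:* The stream function $3s^2-2s^3$, with $s=(x_2-h_0)/(1+h_1-h_0)$, gives a feasible state, whose control is read off from the equation. Fix $\beta\in C_c^\infty(1/4,3/4)$ with integral one. Testing the state equation with $y$ and with $(\beta(x_2),0)$, we get
$$\nu D=PL+\int_\Omega u\cdot y,\qquad PL=\int_\Omega(\nu\partial_2y_1-y_1y_2)\beta'-\int_\Omega u_1\beta.\tag{2}$$
Since $y_1\ge0$ and $\int_\Omega y_1=L$, Hölder's inequality yields
$$\int_\Omega y_1|y_2|\le L^{2/3}\Big(\int_\Omega|y|^4\Big)^{1/3},\tag{3}$$
which is at most $CD^{2/3}$. Hence $D$ and $P$ are bounded along a minimizing sequence. By compactness of the embedding into $\mathbf L^4$, a weak limit is feasible and optimal. The optimal value therefore vanishes exactly when some uncontrolled flow is feasible, and Theorems 2.2 and 2.3 apply. □

**Remark 2.5:** *We do not know whether the logarithm in (1) can be removed. Above the threshold we prove that $y_1<0$ somewhere, but we do not locate the backflow. Below it, we do not claim that every uncontrolled flow is feasible.*

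## 3. Flows without Backflow

In this section and the next, $y$ is an uncontrolled flow with $y_1\ge0$. Constants, including those hidden in $\lesssim$ and $\gtrsim$, depend only on $L$ and $M$, and $\nu$ is small in terms of these numbers. From $\int_\Omega y_1=L$ and Poincaré's inequality we have $D\gtrsim1$.

We write $y=(\partial_2\psi,-\partial_1\psi)$, with $\psi=0$ on $\Gamma_0$, $\psi=1$ on $\Gamma_1$ and $\nabla\psi=0$ on $\Gamma$. When needed, $\psi$ is extended by $0$ below the channel and by $1$ above it. Sets such as $\{\psi<t\}$ are understood as subsets of $\Omega$. The vorticity $\omega:=\Delta\psi$ solves
$$\nu\Delta\omega=y\cdot\nabla\omega.\tag{4}$$

On vertical segments $\psi$ is analytic and nondecreasing, hence strictly increasing. Thus each level set $\{\psi=t\}$ is a graph $x_2=Y(x_1,t)$, with $Y$ continuous on $\mathbb T\times[0,1]$, and
$$\int_\Omega f\,y_1\,dx=\int_{\mathbb T}\int_0^1f(x_1,Y(x_1,t))\,dt\,dx_1.\tag{5}$$
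Since $0\le\psi\le1$ and $\omega=\partial_n^2\psi$ on $\Gamma$, we have $\omega\ge0$ on $\Gamma_0$ and $\omega\le0$ on $\Gamma_1$.

The reflection $(x_2,\psi,\omega)\mapsto(1-x_2,1-\psi,-\omega)$ preserves all hypotheses. Every statement about the lower wall therefore has a mirror image, which we use freely. We put $t^*:=\min(t,1-t)$, and similarly $\psi^*$.

### 3.1. Dissipation near the walls

**Lemma 3.1:** *For every continuous, piecewise $C^1$ function $g$ on $[0,1]$,*
$$\int_\Omega g(\psi)\omega^2+g'(\psi)\,\omega|y|^2=D\int_0^1g.\tag{6}$$
*Moreover, $D\lesssim\nu^{-3/2}$, and for $0<t\le1$,*
$$\int_{\{\psi<t\}}\omega^2+t^{-2}|y|^4\lesssim D\sqrt t,\tag{7}$$
$$\int_{\{\psi<t\}}y_1^2\lesssim D^{1/3}t^{3/2},\qquad\int_{\{\psi<t\}}|\omega|y_1\lesssim D^{2/3}t.\tag{8}$$

*Proof:* The field $v=g(\psi)y$ is solenoidal and vanishes on $\Gamma$, and $\int(y\cdot\nabla)y\cdot v=\frac12\int v\cdot\nabla|y|^2=0$. Testing with $v$ and using $PL=\nu D$ gives $\int\nabla y:\nabla v=D\int_0^1g$, that is,
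$$\int_\Omega g|\nabla^2\psi|^2+g'\,\nabla^2\psi(\nabla\psi,\nabla\psi)=D\int_0^1g.$$
Since also $\int\nabla y:\nabla v=\int\operatorname{curl}y\,\operatorname{curl}v$, we obtain (6).

Let
$$q=\tfrac13\big(2|\nabla^2\psi|^2+\omega^2\big),\qquad T=\operatorname{div}(|\nabla\psi|^2\nabla\psi)=2\nabla^2\psi(\nabla\psi,\nabla\psi)+\omega|y|^2,$$
so that $|T|\le3\sqrt q\,|y|^2$. We add twice the first identity, (6), and $\int\operatorname{div}(l(\psi)|\nabla\psi|^2\nabla\psi)=0$. The result is
$$\int_\Omega3gq+(g'+l)T+l'|y|^4=3D\int_0^1g.$$
Choose
$$g(s)=\max(s,t)^{-1/2},\qquad l(s)=\begin{cases}-t^{-1/2}(s+t)^{-1},&s\le t,\\-\frac12s^{-3/2},&s\ge t.\end{cases}$$
On $\{\psi>t\}$ the integrand is at least $3\psi^{-1/2}\big(\sqrt q-|y|^2/(2\psi)\big)^2\ge0$. On $\{\psi<t\}$, with $X=|y|^2/(\psi+t)$, it is at least
$$t^{-1/2}(3q-3\sqrt q\,X+X^2)\gtrsim t^{-1/2}(q+X^2).$$
As $\int_0^1g\le2$, (7) follows.

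The estimates (8) follow from (7), the equality $\int_{\{\psi<t\}}y_1=Lt$ and Hölder's inequality. Finally, (2), (3) and (7) with $t=1$ give $\nu D\lesssim\nu\sqrt D+D^{1/3}$, whence $D\lesssim\nu^{-3/2}$. □

### 3.2. Vorticity along streamlines

For $0<t<1$ we define
$$F_+(t)=\max\Big(0,\max_{\{\psi=t\}}\omega\Big),\qquad F_-(t)=\min\Big(0,\min_{\{\psi=t\}}\omega\Big),\qquad F=F_++F_-,$$
and $r(t)=\max_{\{\psi=t\}}|\omega-F(t)|$. These functions are continuous. By the maximum principle for (4) and the signs of $\omega$ on the walls, $F_+$ and $F_-$ are nonincreasing.

**Lemma 3.2:** *Let $0<t<1$ and $0<\tau\le t^*/2$. There is a number $\eta\ge0$ satisfying both*
$$\eta\lesssim\frac{\nu D\sqrt{t^*}}{\tau^2}\qquad\text{and}\qquad\eta\lesssim\frac{\nu D}{\tau\sqrt{t^*}}\Big(1+\frac\nu{\tau^3}\int_{\{|\psi-t|<\tau\}}|y|^2\Big),\tag{9}$$
*such that on $\{\psi=t\}$*
$$\max(\omega,0)\ge F_+(t+\tau)-\eta,\qquad\min(\omega,0)\le F_-(t-\tau)+\eta.\tag{10}$$
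*In particular,*
$$r(t)\le\eta+F(t-\tau)-F(t+\tau).\tag{11}$$

*Proof:* Inequality (11) follows from (10) and the monotonicity of $F_\pm$. By reflection it suffices to prove the first part of (10). Let $\psi(z)=t$ and $s_0=\max(\omega(z),0)$, and suppose that $\eta:=F_+(t+\tau)-s_0>0$. We have to verify (9). Put
$$s_1=s_0+\eta/3,\qquad s_2=s_0+2\eta/3,\qquad\Sigma=\{s_1<\omega<s_2,\ |\psi-t|<\tau\}.$$

Let $\theta$ satisfy $\theta(0)=\theta'(0)=0$ and $\theta''=\mathbf 1_{(s_1,s_2)}$, so that $0\le\theta(\omega)\le\eta|\omega|$. Let $k\ge0$ be a cutoff function which equals one for $|s-t|\le t^*/2$ and vanishes for $|s-t|\ge3t^*/4$, with $|k^{(j)}|\lesssim(t^*)^{-j}$ for $j\le2$. When (4) is tested with $\theta'(\omega)k(\psi)$, the transport term drops out. Using (7) we get
$$\int_\Sigma|\nabla\omega|^2\le\int_\Omega\theta(\omega)\big(k'\omega+k''|y|^2\big)\lesssim\frac{\eta D}{\sqrt{t^*}}.\tag{12}$$

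Some component of $\{\omega>s_2\}$ meets $\{\psi=t+\tau\}$. By the maximum principle its closure meets $\Gamma$, and since $s_2>0$ it meets $\Gamma_0$. Likewise, the closure of the component of $\{\omega<s_1\}$ containing $z$ meets one of the walls. Hence, for $I=(t-\tau,t)$ or $I=(t,t+\tau)$, the annulus $\{\psi\in I\}$ is crossed by two disjoint simple polygonal arcs, with $\omega>s_2$ on one and $\omega<s_1$ on the other. They cut the annulus into two regions. Let $R$ be one of them.

Choose bump functions $f\in C_c^\infty(s_1,s_2)$ and $g\in C_c^\infty(I)$, with values in $[0,1]$, such that
$$\int f\gtrsim\eta,\qquad|f'|\lesssim1/\eta,\qquad\int g\gtrsim\tau,\qquad|g'|\lesssim1/\tau.$$
The function $v=f(\omega)g(\psi)\mathbf 1_R$ is smooth and compactly supported. If $\Phi(s)=\int_{-\infty}^sf$, then $v\,y\cdot\nabla\omega=\operatorname{div}(\Phi(\omega)g(\psi)y)$ in $R$. Now $\Phi(\omega)$ vanishes on one arc and equals $\int f$ on the other, and the flux of $g(\psi)y$ through either arc is $\pm\int g$. Consequently, by (4) and (12),
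$$\eta\tau\lesssim\Big|\int v\,y\cdot\nabla\omega\Big|=\nu\Big|\int\nabla v\cdot\nabla\omega\Big|\lesssim\frac{\nu D}{\sqrt{t^*}}+\frac\nu\tau\Big(\frac{\eta D}{\sqrt{t^*}}\int_\Sigma|y|^2\Big)^{1/2}.$$

Young's inequality gives the second bound in (9). For the first, note that $\omega\ge\eta/3$ on $\Sigma$. Hence $\eta\int_\Sigma|y|^2\lesssim\int_\Sigma|\omega||y|^2\lesssim D(t^*)^{3/2}$ by (7). □

Applying the lemma at a level $s\le1/2$ with $\tau=s/2$, we find
$$\max(\omega,0)\ge F_+(3s/2)-C\nu Ds^{-3/2}\quad\text{on }\{\psi=s\}.\tag{13}$$
Integration over $t/3<s<2t/3$, together with (5) and (8), yields
$$F_+(t)\lesssim D^{2/3}+\nu Dt^{-3/2},\qquad0<t\le1/2.\tag{14}$$

### 3.3. Exclusion of stagnant zones

The preceding estimates would allow the fluid to pass straight over a hollow in the wall and to stay at rest inside it. The next lemma rules this out.

**Lemma 3.3:** *There is a constant $C_1$ such that, if $0<t\le1/2$ and $\kappa:=F_+(t)$ satisfies $\kappa t^{3/2}\ge C_1\nu D\ell^3$, then*
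$$|\{\psi<t/4\}|\lesssim\Big(\frac t\kappa\Big)^{1/2}+\frac1{\kappa t}\int_\Omega y_2^2.\tag{15}$$

*Proof:* Let $s_0=t/\ell^2$ and $a=\kappa/(2s_0)$. For $C_1$ large, (13) gives $\omega\ge\kappa/2$ on $\{s_0\le\psi\le t/2\}$. By the maximum principle $\omega\ge0$ in $\{\psi<s_0\}$. In this set $(\nu\Delta-y\cdot\nabla)(\omega-a\psi)=-\nu a\omega\le0$, and a second application gives
$$\Delta\psi=\omega\ge a\psi\quad\text{in }\{\psi\le s_0\}.\tag{16}$$

We lift all functions to $\mathbb R^2$ and claim that $\{\psi<t/2\}$ contains no disc $B_R$ of radius $R=16(t/\kappa)^{1/2}$. Suppose that it does.

If $\psi(z)>s_0$ at some $z\in B_{R/2}$, then $\psi-\kappa|x-z|^2/8$ is subharmonic in $\{\psi>s_0\}\cap B_{R/2}(z)$ and at most $s_0$ on the boundary of this set, which is impossible. Thus $\psi\le s_0$ in $B_{R/2}$.

For $z\in B_{R/4}$ we use (16) to compare $\psi$, on the square of half side $R/8$ centered at $z$, with
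$$s_0\,\frac{\cosh(\sqrt a(x_1-z_1))+\cosh(\sqrt a(x_2-z_2))}{\cosh(\sqrt aR/8)}.$$
Since $\sqrt aR/8\ge\ell$, this gives $0<\psi\le4s_0\nu\le\nu$ in $B_{R/4}$.

Equation (4) can be written as
$$\operatorname{div}\Big(\nabla\omega-\frac\psi\nu(-\partial_2\omega,\partial_1\omega)\Big)=0.$$
In $B_{R/4}$ the coefficient matrix has entries bounded by one, and its symmetric part is the identity. Harnack's inequality for nonnegative solutions of uniformly elliptic equations in divergence form [10, Theorem 8.20] gives $\sup\omega\le C\inf\omega$ on $B_{R/16}$, with an absolute constant. For a standard bump function $\chi$ on this disc,
$$R^2\inf\omega\lesssim\int\omega\chi=\int\psi\Delta\chi\le a^{-1}\int\omega|\Delta\chi|\lesssim a^{-1}\sup\omega.$$
As $\omega>0$ by (16), we get $aR^2\lesssim1$. This is false for small $\nu$, and the claim is proved.

Now let $\psi(z)<t/4$ and $z_2>h_0(z_1)+(M+4)R$. The disc of radius $R$ centered at $(z_1,z_2-2R)$ lies above $\Gamma_0$. By the claim it contains a point at which the extended function $\psi$ is at least $t/2$. By monotonicity in $x_2$, the function $\psi$ then varies by at least $t/4$ on each horizontal segment $|x_1-z_1|\le R$ with $z_2-R\le x_2\le z_2$. Hence the integral of $y_2^2$ over the square of half side $R$ centered at $z$ is at least $t^2/16$.

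By Fubini's theorem, the set of such $z$ has area at most $64R^2t^{-2}\int_\Omega y_2^2$ per period. The rest of $\{\psi<t/4\}$ has area at most $(M+4)RL$. □

## 4. Flatness of the Walls

### 4.1. Comparison with a parallel flow

Let $t_0$ be a parameter with $(\nu D^{1/3})^{2/3}\le t_0\le1/8$. By (14) and its mirror image, $|F|\lesssim D^{2/3}$ on $[t_0/2,1-t_0/2]$. Let $\tilde F$ be the continuous function which equals $F$ on $[t_0,1-t_0]$ and is constant on each of the two remaining subintervals of $[0,1]$. We define
$$m=\int_0^1\tilde F,\qquad B(t)=\int_0^t(\tilde F-m),\qquad A=\max B,\qquad V=(2B+D^{2/3}t_0)^{1/2}.$$
The function $B$ is concave and vanishes at $0$ and $1$. Hence $B(t)\ge At^*$ and $|B'(t)|\le A/t^*$.

Since $\operatorname{div}y=0$,
$$2\omega y_1=\partial_2(y_1^2-y_2^2)-2\partial_1(y_1y_2),\tag{17}$$
and so $\int_\Omega\omega y_1=0$. Together with (5) and (8), this gives
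$$|m|+\int_\Omega|\omega-B'(\psi)|\,y_1\lesssim E:=D^{2/3}t_0+\int_{t_0}^{1-t_0}r(t)\,dt.\tag{18}$$

For a constant $c_0$, we measure the displacement of the streamlines by
$$\xi(x)=x_2-c_0-\int_0^{\psi(x)}\frac{dt}{V(t)},\qquad\xi_t(x_1)=\xi(x_1,Y(x_1,t)).$$

**Lemma 4.1:** *With $V=V(\psi)$,*
$$Z:=\int_\Omega\Big(1+\frac{y_1}V\Big)\big((y_1-V)^2+y_2^2\big)=2\int_\Omega(\omega-B'(\psi))\,y_1\xi+D^{2/3}t_0\int_{\mathbb T}(\xi_1-\xi_0).\tag{19}$$

*Proof:* By (17), $2(\omega-B'(\psi))y_1=\partial_2(y_1^2-y_2^2-V^2)-2\partial_1(y_1y_2)$. We multiply by $\xi$ and integrate by parts, using $\nabla\xi=(y_2/V,\,1-y_1/V)$ in $\Omega$ and $y=0$, $V^2=D^{2/3}t_0$ on $\Gamma$. □

Because $y_1\ge0$, we have $Z\ge\int_\Omega(y_1-V)^2+y_2^2$. The lemma is applied twice, with different values of $t_0$.

### 4.2. A uniform bound for the Dirichlet integral

**Proposition 4.2:** *We have $D\lesssim1$. Moreover, there is $c>0$, depending only on $L$ and $M$, such that $F\ge c$ on $(0,c]$ and $F\le-c$ on $[1-c,1)$.*

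*Proof:* Let $\rho=\nu^{1/28}$ and $t_0=\rho D^{-1/6}$. From $D\lesssim\nu^{-3/2}$ we get
$$\nu D^{7/12}\lesssim\rho^{7/2},\qquad\rho\lesssim D^{-1/42},\tag{20}$$
so that $t_0$ is admissible. We use (11) with $\tau=\rho t^*$ and the first bound in (9). By Fubini's theorem,
$$\int_{t_0}^{1-t_0}\big(F(t-\rho t^*)-F(t+\rho t^*)\big)dt\lesssim\rho\int_{t_0/2}^{1-t_0/2}s^*\,|dF(s)|\lesssim\rho\,(A+D^{2/3}t_0),$$
because $\int_0^1s^*|d\tilde F(s)|=2B(1/2)$. Therefore, by (20),
$$E\lesssim D^{2/3}t_0+\nu D\rho^{-2}t_0^{-1/2}+\rho A\lesssim\rho(\sqrt D+A).$$

Let $K$ be the maximum of $|\omega|$ on $\{1/3\le\psi\le2/3\}$. By (11) with $\tau=1/6$,
$$K\lesssim A+|m|+\nu D\lesssim A+\rho\sqrt D.$$
On the other hand, (6) with a bump function supported in $(1/3,2/3)$, together with (7), gives $D\lesssim K^2+K\sqrt D$. It follows that
$$\sqrt D\lesssim A,\qquad E\lesssim\rho A.$$

In particular $V^2\gtrsim t^*$, so that $|\xi|\lesssim1$ for $c_0=0$. Then (18) and (19) give $Z\lesssim\rho A$. With (8) and (20) we obtain
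$$\int_\Omega y_2^2+B(\psi)\lesssim Z+\int_\Omega y_1^2\lesssim\rho A+D^{1/3}\lesssim D^{-1/42}A.\tag{21}$$

Next we select a level for Lemma 3.3. Since $B'$ is nonincreasing, $\int_0^{1/2}\max(B',0)\ge A/2$. Since $|B'|\lesssim D^{2/3}$, the interval $[0,c'D^{-1/6}]$ contributes at most $A/4$ if the constant $c'$ is small. Hence, with $\lambda=\log(2+D)\lesssim\ell$, there exists
$$t\in[c'D^{-1/6},1/2]\quad\text{with}\quad tB'(t)\gtrsim A/\lambda.$$
For small $\nu$ we have $t\ge t_0$, and $|m|\lesssim\rho A$ is negligible compared with $A/\lambda$. Thus
$$tF_+(t)\ge tF(t)\gtrsim A/\lambda,\qquad B(t/4)\gtrsim A/\lambda.\tag{22}$$

It follows that $F_+(t)t^{3/2}\gtrsim D^{5/12}/\lambda$, which by (20) exceeds $C_1\nu D\ell^3$ for small $\nu$. Lemma 3.3 and (21) give
$$|\{\psi<t/4\}|\lesssim(\lambda/A)^{1/2}+\lambda D^{-1/42}\lesssim\lambda D^{-1/42}.$$
The same bound holds for $|\{\psi>1-t'/4\}|$, where $t'$ is selected in the same way at the upper wall. On $[t/4,1-t'/4]$, concavity gives $B\gtrsim A/\lambda$. By (21), the rest of $\Omega$ therefore has area $\lesssim\lambda D^{-1/42}$ as well. Altogether,
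$$L=|\Omega|\lesssim D^{-1/42}\log(2+D),$$
which proves $D\lesssim1$. Now $t\gtrsim1$, and $F(t)\gtrsim1$ by (22). The last assertion follows by monotonicity and reflection. □

### 4.3. Proof of Theorem 2.2

We now take $t_0=C_2\nu^{2/3}$ and $t_1=\ell^2t_0$, with a large constant $C_2$, and define $B,V,\xi,Z$ accordingly.

*Step 1: the vorticity.* By Proposition 4.2 and (13), $|\omega|\ge c/2$ on $\{t_0/2\le\psi^*\le2c/3\}$, with positive sign near $\Gamma_0$ and negative sign near $\Gamma_1$. By the maximum principle, $\omega\ge0$ on $\{\psi\le t_0\}$ and $\omega\le0$ on $\{\psi\ge1-t_0\}$. From (7) we infer, for $t_0/2\le s\le1/2$,
$$|\{s\le\psi^*\le2s\}|\lesssim\sqrt s,\qquad\int_{\{s\le\psi^*\le2s\}}|y|^2\lesssim s^{3/2}.\tag{23}$$

On an interval $J=[t,2t]\cap(0,1/2]$ with $t\ge t_0$, we apply (11) with $\tau=\nu^{1/2}t^{1/4}\le t/2$ and the second bound in (9). Since $F$ is monotone and $|F|\lesssim1$ on $[t_0/2,1-t_0/2]$, Fubini's theorem and (23) give
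$$\int_Jr\lesssim\tau+\frac\nu{\tau\sqrt t}\big(t+\nu\tau^{-2}t^{3/2}\big)\lesssim\nu^{1/2}t^{1/4}.$$
Summing over dyadic intervals, we get $|m|\lesssim E\lesssim\nu^{1/2}$ and
$$\int_{t_0}^{1-t_0}(r(t)+|m|)(t^*)^{-1/4}dt\lesssim\nu^{1/2}\ell.\tag{24}$$
In particular $B'\ge c/2$ on $[0,c]$, so that $V(t)^2\gtrsim t^*$.

*Step 2: displacement in terms of $Z$.* A height $x_2$ belongs to the range of $Y(\cdot,t)$, $0<t<1$, exactly when $t$ belongs to the range of $\psi(\cdot,x_2)$. Hence
$$\int_0^1\operatorname{osc}Y(\cdot,t)\,dt\le\int_\Omega|y_2|\lesssim Z^{1/2}.$$
We can therefore choose $\hat t\in[1/4,3/4]$ and $c_0$ such that $|\xi_{\hat t}|\lesssim Z^{1/2}$ on $\mathbb T$. Note that $Z$ does not depend on $c_0$. Let
$$n(t)=\|\xi_t\|_{L^1(\mathbb T)},\qquad N=\max_{0\le t\le1}n(t).$$

We integrate $\partial_2\xi=(V-y_1)/V$ between the levels $\hat t$ and $t$. By (23), the integral of $V^{-2}$ over this region is $\lesssim(t^*)^{-1/2}$ if $t^*\ge t_0$. Thus
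$$n(t)\lesssim Z^{1/2}(t^*)^{-1/4}\qquad\text{for }t^*\ge t_0.\tag{25}$$
For $t\le t_1$ we have
$$n(t)\le n(t_1)+|\{\psi<t_1\}|+L\int_0^{t_1}V^{-1}.$$
If $C_2$ is large, Lemma 3.3 applies at the level $4t_1$, with $\kappa\ge c$. Arguing in the same way at the upper wall, we conclude that
$$N\lesssim Z^{1/2}t_1^{-1/4}+\sqrt{t_1}+Z/t_1\lesssim\sqrt{t_1}+Z/t_1.\tag{26}$$

*Step 3: $Z$ in terms of displacement.* We bound the right side of (19) from above. By (5), (24) and (25), the region $\{\psi^*\ge t_0\}$ contributes at most $C\nu^{1/2}\ell Z^{1/2}$. The boundary term, and the term containing $B'$ on $\{\psi^*<t_0\}$, contribute at most $Ct_0N$.

It remains to treat $\int_{\{\psi<t_0\}}\omega y_1\xi$ and its mirror image. Since $\omega y_1\ge0$ in this region, an upper bound for $\xi$ suffices. Define the integrals over vertical segments
$$W(x_1)=\int_{\{\psi<t_0\}}\omega y_1\,dx_2,\qquad z(x_1)=\int(y_1-V)^2\,dx_2.$$
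Hölder's inequality gives
$$W^{3/2}\le t_0^{1/2}\Big(\int_{\{\psi<t_0\}}\omega^2dx_2\Big)^{3/4}\Big(\int_{\{\psi<t_0\}}y_1^4\,dx_2\Big)^{1/4},$$
so that $\|W\|_{L^{3/2}(\mathbb T)}\lesssim t_0$ by (7).

Where $y_1>V$ we have $dx_2\le d\psi/V$. Hence, for $t\le\hat t$ and any $s>0$, splitting at the level $s'=\min(s,\hat t)$ yields
$$\xi_t-\xi_{\hat t}\le\int_{\{\psi<\hat t\}}\max\Big(\frac{y_1}V-1,0\Big)dx_2\le\int_0^{s'}V^{-1}+z^{1/2}\Big(\int_{s'}^{\hat t}V^{-3}\Big)^{1/2}\lesssim\sqrt s+z^{1/2}s^{-1/4}.$$
Optimizing in $s$, we get $\xi_t\le C(Z^{1/2}+z^{1/3})$. Since $\int_{\mathbb T}z\le Z$, the remaining term is at most $Ct_0(Z^{1/2}+Z^{1/3})$. Altogether
$$Z\lesssim t_0N+t_0Z^{1/3}+\nu^{1/2}\ell Z^{1/2},$$
and Young's inequality gives $Z\lesssim t_0N+\nu\ell^2$.

*Step 4: conclusion.* Inserting the last bound in (26), we obtain $N\lesssim\nu^{1/3}\ell+\ell^{-2}N$. Hence $N\lesssim\nu^{1/3}\ell$ for small $\nu$. The functions $\xi_0$ and $\xi_1$ differ from $h_0$ and $h_1$ by constants. As the $h_i$ have mean zero, $\|h_i\|_{L^1}\le2N$, and (1) is proved. □

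## 5. Existence below the Threshold

In this section constants depend only on $L,H_0,H_1$, and the auxiliary notation of Sects. 3 and 4 is dropped. We work in the strip $\mathbb T\times(0,1)$ with coordinates $(x_1,s)$. Poiseuille flow has stream function $\Psi=3s^2-2s^3$ and velocity $U=6s(1-s)$. The linearized vorticity equation is governed by
$$\mathcal L\varphi=U\partial_1\Delta\varphi+12\,\partial_1\varphi-\nu\Delta^2\varphi.$$
We call $\varphi$ *clamped* if $\varphi=\partial_s\varphi=0$ at $s=0,1$.

### 5.1. The linearized problem

We use Hardy's inequality $\|v/U\|\lesssim\|v'\|$ on $H_0^1(0,1)$. We also use the following inequalities, valid for $0<d\le1$ without boundary conditions:
$$d\|v\|^2\lesssim\|\sqrt Uv\|^2+d^3\|v'\|^2,\tag{27}$$
$$d\|v\|+d^2\|v'\|+d^{1/2}\|v\|_{L^1}+d^{3/2}\big(\|v\|_{L^\infty}+\|\sqrt Uv'\|\big)\lesssim\|Uv\|+d^3\|v''\|.\tag{28}$$
They follow by rescaling the usual interpolation inequalities to intervals of length comparable to $d$. For the $L^1$ norm one also uses $\|(U+d)^{-1}\|\lesssim d^{-1/2}$, and for $\|\sqrt Uv'\|$ one integration by parts.

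For a wave number $k\in(2\pi/L)\mathbb Z$ we write $\nabla_k=(ik,\partial_s)$ and $\Delta_k=\partial_s^2-k^2$. The array of derivatives of order $j$ is denoted by $\nabla_k^j$.

**Lemma 5.1:** *For small $\nu$, $k\ne0$ and $f\in L^2(0,1)$, the equation $\mathcal L(\varphi(s)e^{ikx_1})=f(s)e^{ikx_1}$ has a unique clamped solution. Uniformly in $k$ and $\nu$,*
$$|k|\,\|U\nabla_k^2\varphi\|+|k|\,\|\nabla_k\varphi\|+\nu\|\nabla_k^4\varphi\|\lesssim\|f\|.\tag{29}$$

*Proof:* By the Fredholm alternative it is enough to prove the estimate, and by conjugation we may take $k>0$. With $\zeta=\Delta_k\varphi$, $g=f/k$ and $d=(\nu/k)^{1/3}$, the equation reads
$$i(U\zeta+12\varphi)-d^3\Delta_k\zeta=g.\tag{30}$$

Hardy's inequality gives $\|\nabla_k\varphi\|\lesssim\|U\zeta\|$. The $H^2$ estimate for the Dirichlet problem, applied to $U\varphi e^{ikx_1}$, then gives $\|U\nabla_k^2\varphi\|\lesssim\|U\zeta\|$. The $H^4$ estimate for the clamped biharmonic problem and (30) give
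$$d^3\|\nabla_k^4\varphi\|\lesssim\|g\|+\|U\zeta\|.\tag{31}$$
It therefore suffices to show $\|U\zeta\|\lesssim\|g\|$.

*Step 1: the slip problem.* Suppose first that (30) holds with the boundary conditions $\varphi=\zeta=0$. Since $U''=-12$,
$$Q:=\|\nabla_k\varphi\|^2-12\int\frac{|\varphi|^2}U=k^2\|\varphi\|^2+\int U^2|(\varphi/U)'|^2.$$
As $\int|\varphi|^2/U\lesssim\|\varphi\|\|\varphi'\|$ and $k\ge2\pi/L$, it follows that $Q\ge(1-\theta)\|\nabla_k\varphi\|^2$ for a constant $\theta<1$. Combined with $\|\nabla_k\varphi\|^2\le\|\sqrt U\zeta\|\|\varphi/\sqrt U\|$, this yields
$$12\|\nabla_k\varphi\|^2\le\theta\|\sqrt U\zeta\|^2.$$
Multiplying (30) by $\bar\zeta$, we thus get $\|\sqrt U\zeta\|^2+d^3\|\zeta'\|^2\lesssim\|g\|\|\zeta\|$. By (27), $d\|\zeta\|+d^2\|\zeta'\|\lesssim\|g\|$.

Multiplying by $\Delta_k\bar\zeta$ and taking real parts gives
$$d^3\|\Delta_k\zeta\|^2\lesssim\|\zeta\|\|\zeta'\|+\|g\|\|\Delta_k\zeta\|,$$
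so that $d^3\|\zeta''\|\le d^3\|\Delta_k\zeta\|\lesssim\|g\|$. Multiplying by $\bar\varphi/U$ now gives $Q\lesssim\|g\|\|\varphi'\|$, hence $\|\varphi\|\lesssim\|g\|$. From (30) and (28) we conclude that
$$\|U\zeta\|+d^{1/2}\|\zeta\|_{L^1}\lesssim\|g\|.\tag{32}$$

*Step 2: the clamped problem for $kd\le c_1$,* where $c_1$ is a small constant. Fix a smooth function $\chi$ which equals one near $0$ and has support in $[0,1)$. Let
$$\zeta^0(s)=\chi(2s)\,\frac{\operatorname{Ai}(6^{1/3}e^{i\pi/6}s/d)}{\operatorname{Ai}(0)},\qquad\zeta^1(s)=\zeta^0(1-s).$$
The Airy factor solves $d^3v''=6isv$ and decays exponentially in $s/d$.

Let $\varphi^j$ solve $\Delta_k\varphi^j=\zeta^j$ with Dirichlet conditions. From the Green function we see that $\|\varphi^j\|\lesssim\int U|\zeta^j|\lesssim d^2$. Thus $\varphi^j$ solves (30) with a right side of norm $\lesssim d^2+k^2d^{7/2}$.

Put $\alpha=|\zeta(0)|+|\zeta(1)|$ and $\tilde\zeta=\zeta-\zeta(0)\zeta^0-\zeta(1)\zeta^1$. Step 1 applies to $\tilde\zeta$ and gives
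$$\|U\tilde\zeta\|+d^{1/2}\|\tilde\zeta\|_{L^1}\lesssim\|g\|+(d^{1/2}+c_1^2)\,d^{3/2}\alpha.\tag{33}$$

Since $\varphi$ is clamped, $\zeta$ is orthogonal to $e(s)=\sinh(k(1-s))/\sinh k$ and to $e(1-s)$. We have $0\le e\le1-s$ and $1-e\lesssim ks$. From $\int_0^\infty\operatorname{Ai}=1/3$ and a rotation of the contour,
$$\int\zeta^0e=d\,(c_*+O(kd)),\qquad\int\zeta^1e=O(d^2),$$
with an absolute constant $c_*\ne0$. Hence $d\alpha\lesssim\|\tilde\zeta\|_{L^1}$. For small $c_1$ and $\nu$, (33) implies $d^{3/2}\alpha\lesssim\|g\|$. Since $\|U\zeta^j\|\lesssim d^{3/2}$, we get $\|U\zeta\|\lesssim\|g\|$.

*Step 3: the clamped problem for $kd\ge c_1$.* Now $\nu k^2\ge c_1^3$, so $k$ is large. Multiplying (30) by $\bar\varphi$ gives
$$\int U|\nabla_k\varphi|^2\le6\|\varphi\|^2+\|g\|\|\varphi\|,\qquad d^3\|\zeta\|^2\le(6\|\varphi'\|+\|g\|)\|\varphi\|.$$
From $(UU')'=36(1-U)$ we obtain
$$\|\varphi\|^2\lesssim\int U(|\varphi|^2+|\varphi||\varphi'|)\lesssim k^{-1}\int U|\nabla_k\varphi|^2.$$
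The first inequality therefore yields $\|\varphi\|\lesssim\|g\|/k\lesssim d\|g\|$. The second, with $\|\varphi'\|^2\le\|\varphi\|\|\zeta\|$, yields $d\|\zeta\|\lesssim\|g\|$.

Finally, we multiply by $U\bar\zeta$, take imaginary parts and use (28) and (31):
$$\|U\zeta\|^2\lesssim\|g\|\|U\zeta\|+d^3\|\zeta'\|\|\zeta\|\lesssim\|g\|(\|g\|+\|U\zeta\|).\qquad\square$$

We next sum over the modes. For $v=\sum_kv_k(s)e^{ikx_1}$, let $|v|_p=\sum_k\|v_k\|_{L^p(0,1)}$ and $\langle v\rangle=v_0$. Then $|vw|_p\le|v|_\infty|w|_p$. With $\delta=\nu^{1/3}$ we define
$$[w]=|w|_\infty+|\sqrt U\partial_sw|_2+\delta^{-3/2}|U\partial_1w|_2+\delta^{1/2}|\nabla w|_2+\delta^{3/2}|\nabla^2w|_2.$$
Let $X$ be the Banach space of real clamped functions for which the norm
$$\|\varphi\|_X=[\nabla^2\varphi]+\delta^{-3/2}|\nabla\partial_1\varphi|_2$$
is finite. Integration from the walls and Hardy's inequality show that
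$$|\nabla\varphi/U|_\infty+\delta^{-3/2}\big(|\partial_1\varphi/\sqrt U|_\infty+|\partial_1\varphi/U|_2\big)\lesssim\|\varphi\|_X.\tag{34}$$

**Lemma 5.2:** *Let $\nu$ be small, and let $f$ be real with $|f|_2<\infty$ and $\langle f\rangle=G'$. Then $\mathcal L\varphi=f$ has a unique solution in $X$, and*
$$\|\varphi\|_X\lesssim\delta^{-3/2}|f|_2+\nu^{-1}\big(\|G\|_{L^1}+\|\sqrt UG\|\big).\tag{35}$$

*Proof:* For $k\ne0$ we use (29) and apply (28), with $d=\delta$, to the entries of $\nabla_k^2\varphi_k$.

For $k=0$, the function $\zeta_0=\varphi_0''$ is orthogonal to $1$ and $s$, so that $\int U\zeta_0'=0$. Hence $\nu\zeta_0'=-G+\int UG$. This bounds $\|\zeta_0\|_{L^\infty}$, $\|\sqrt U\zeta_0'\|$ and $\delta^{3/2}\|\zeta_0''\|$ by the right side of (35). The remaining term $\delta^{1/2}\|\zeta_0'\|$ is controlled by (27). □

### 5.2. Proof of Theorem 2.3

Let $\mu=\varepsilon/\delta$ be small. We map the strip onto $\Omega$ by $x_2=s+\sigma(x_1,s)$, where
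$$\sigma=\varepsilon H_0(x_1)\chi(s/\delta)+\varepsilon H_1(x_1)\chi((1-s)/\delta).$$
This diffeomorphism is the identity outside the layers $\Lambda=\{\min(s,1-s)\le\delta\}$. With $J=1+\partial_s\sigma$, the vorticity equation becomes
$$\partial_s\psi\,\partial_1\omega-\partial_1\psi\,\partial_s\omega=\nu\operatorname{div}((I+b)\nabla\omega),\qquad\omega=J^{-1}\operatorname{div}((I+b)\nabla\psi),$$
where
$$I+b=\begin{pmatrix}J&-\partial_1\sigma\\-\partial_1\sigma&(1+(\partial_1\sigma)^2)/J\end{pmatrix}.$$

We call $a$ a *layer coefficient* if it is supported in $\Lambda$ and $|\partial_1^i\partial_s^ja|\le C_{ij}\mu\delta^{-j}$ for all $i,j$. Bounds of the same form then hold in the norm $|\cdot|_\infty$. The entries of $b$ are layer coefficients. Moreover $\omega=\Delta\psi+\mathcal R\psi$, where $\mathcal R\psi$ is a sum of terms $a\nabla^2\psi$ and $\delta^{-1}a\nabla\psi$ with layer coefficients $a$.

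On $\Lambda$ we have $U\lesssim\delta$. By (34), the first derivatives of $\varphi\in X$ gain a factor $\delta$ there, and so do those of $\Psi$. In addition, $|v|_2\lesssim\delta^{1/2}|v|_\infty$ for $v$ supported in $\Lambda$. Leibniz' rule therefore gives
$$[\mathcal R\Psi]\lesssim\mu,\qquad[\mathcal R\varphi]\lesssim\mu\|\varphi\|_X.\tag{36}$$

We set $\psi=\Psi+\varphi$ and $w=\Delta\varphi+\mathcal R\psi$, so that $\omega=U'+w$. The equation to be solved is
$$\mathcal L\varphi=-U\partial_1\mathcal R\psi+\nu\operatorname{div}(\nabla\mathcal R\psi+b\nabla\omega)+(\partial_1\varphi\,\partial_sw-\partial_s\varphi\,\partial_1w).\tag{37}$$
We estimate the right side of (35) for each of these three terms.

The first term has mean zero in $x_1$ and contributes at most $[\mathcal R\psi]$.

For the second we take $G=\nu\langle(\nabla\mathcal R\psi+b\nabla\omega)_2\rangle$. This function is supported in $\Lambda$, so $\|G\|_{L^1}+\|\sqrt UG\|\lesssim\delta^{1/2}\|G\|$. Since $[U']\lesssim1$, the contribution is $\lesssim[\mathcal R\psi]+\mu(1+[w])$.

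For the third we take $G=\langle\partial_1\varphi\,w\rangle$, which involves only the nonzero modes of $w$. Hence
$$\|G\|_{L^1}+\|\sqrt UG\|\lesssim\big(|\partial_1\varphi/U|_2+|\partial_1\varphi/\sqrt U|_\infty\big)|U\partial_1w|_2,$$
while
$$|\partial_1\varphi\,\partial_sw-\partial_s\varphi\,\partial_1w|_2\le|\partial_1\varphi/\sqrt U|_\infty|\sqrt U\partial_sw|_2+|\partial_s\varphi/U|_\infty|U\partial_1w|_2.$$
By (34), the contribution is $\lesssim\|\varphi\|_X[w]$.

In view of (36), Eq. (37) thus takes the form $\varphi=T_0+T_1\varphi+T_2(\varphi,\varphi)$ in $X$. Here $\|T_0\|_X\lesssim\mu$, the linear operator $T_1$ has norm $\lesssim\mu$, and the bilinear operator $T_2$ has norm $\lesssim1$. If $\mu\le c$, with $c$ small and independent of $\nu$, the contraction principle gives a solution with $\|\varphi\|_X\lesssim\mu$.

The corresponding velocity $y$ vanishes on $\Gamma$ and has unit flux. The periodic field $-\nu\Delta y+(y\cdot\nabla)y$ is curl free, hence of the form $Pe_1-\nabla p$, so $y$ is an uncontrolled flow. Finally, by (34) and after decreasing $c$ if necessary,
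$$y_1=J^{-1}(U+\partial_s\varphi)\ge J^{-1}U\,(1-C\mu)>0\qquad\text{in }\Omega.\qquad\square$$

## References

[1] Amick, C. J.: On Leray's problem of steady Navier-Stokes flow past a body in the plane. Acta Math. *161*, 71–130 (1988).

[2] Batchelor, G. K.: On steady laminar flow with closed streamlines at large Reynolds number. J. Fluid Mech. *1*, 177–190 (1956).

[3] Caffarelli, L. A.: The obstacle problem revisited. J. Fourier Anal. Appl. *4*, 383–402 (1998).

[4] Chen, Q., Li, T., Wei, D., Zhang, Z.: Transition threshold for the 2-D Couette flow in a finite channel. Arch. Ration. Mech. Anal. *238*, 125–183 (2020).

[5] Dalibard, A.-L., Masmoudi, N.: Separation for the stationary Prandtl equation. Publ. Math. IHÉS *130*, 187–297 (2019).

[6] Dal Passo, R., Garcke, H., Grün, G.: On a fourth-order degenerate parabolic equation: global entropy estimates, existence, and qualitative behavior of solutions. SIAM J. Math. Anal. *29*, 321–342 (1998).

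[7] de los Reyes, J. C., Kunisch, K.: A semi-smooth Newton method for regularized state-constrained optimal control of the Navier-Stokes equations. Computing *78*, 287–309 (2006).

[8] Drivas, T. D., Ginsberg, D., Nualart, M.: On the fragility of laminar flow. Preprint, arXiv:2505.17817 (2025).

[9] Galdi, G. P., Gazzola, F., Korobkov, M. V., Ren, X., Sperone, G.: On the uniqueness and structural stability of Couette-Poiseuille flow in a channel for arbitrary values of the flux. Preprint, arXiv:2602.16460 (2026).

[10] Gilbarg, D., Trudinger, N. S.: Elliptic partial differential equations of second order. Berlin: Springer 2001.

[11] Gui, C., Xie, C., Xu, H.: A selection principle for 2D steady Euler flows via the vanishing viscosity limit. Preprint, arXiv:2601.08647 (2026).

[12] Hamel, F., Nadirashvili, N.: Shear flows of an ideal fluid and elliptic equations in unbounded domains. Comm. Pure Appl. Math. *70*, 590–608 (2017).

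[13] Korobkov, M. V., Pileckas, K., Russo, R.: Solution of Leray's problem for stationary Navier-Stokes equations in plane and axially symmetric spatial domains. Ann. Math. *181*, 769–807 (2015).

[14] Rabier, P. J.: Invertibility of the Poiseuille linearization for stationary two-dimensional channel flows: symmetric case. J. Math. Fluid Mech. *4*, 327–350 (2002).

[15] Seregin, G., Silvestre, L., Šverák, V., Zlatoš, A.: On divergence-free drifts. J. Differ. Equations *252*, 505–540 (2012).

[16] Sha, K., Wang, Y., Xie, C.: Uniform structural stability and uniqueness of Poiseuille flows in a two dimensional periodic strip. Preprint (2020).

[17] Shen, W., Wang, Y., Zhang, Z.: Boundary layer separation and local behavior for the steady Prandtl equation. Adv. Math. *389*, 107896 (2021).

[18] Smith, F. T.: Flow through constricted or dilated pipes and channels, Parts 1 and 2. Quart. J. Mech. Appl. Math. *29*, 343–376 (1976).

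[19] Sobey, I. J.: On flow through furrowed channels. Part 1. Calculated flow patterns. J. Fluid Mech. *96*, 1–26 (1980).
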